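\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prp}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{asp}{Assumption}
\def\d{{\rm d}}
\def\eps{\varepsilon}
\def\cX{\mathcal{X}}
\def\cI{\mathcal{I}}
\def\cN{\mathcal{N}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}

\begin{document}
\title{Template Matching with Ranks at No Loss of Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A known periodic template is shifted and observed in noise of unknown distribution. Arias-Castro and Zheng proved that the rank correlation estimator of the shift is asymptotically normal for continuously differentiable templates and symmetric noise, subject to a conjecture. We prove the conjecture and extend their theorem to templates with a square-integrable derivative and to all square-integrable noise densities. The estimator also attains the minimax rate at cusps and jumps, but its efficiency can be arbitrarily low. Our main result removes this loss. From the ranks alone we construct a distribution for the shift that merges in total variation with the posterior of an oracle who sees the signal and knows the noise density. One construction covers smooth templates, cusps and jumps. It requires only that the noise density have finite Fisher information and, when there are jumps, be positive. It attains the parametric Cram\'er--Rao bound in the smooth case, and the exact asymptotic minimax risk, for bounded Lipschitz losses, in the smooth and cusp cases.
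\end{abstract}

\noindent{\small{\bf Keywords:} matched filter, ranks, adaptive estimation, asymptotic efficiency, cusp, change point}

\section{Introduction}

A matched filter locates a template in a signal by maximizing their correlation over shifts. Replacing the signal by its ranks protects the filter against heavy tails and makes it invariant under increasing distortions of the measurements. Arias-Castro and Zheng \cite{AZ} studied this method, following their work on M-estimators \cite{AZM}. Their main result \cite[Th~2.6]{AZ} is a normal limit for continuously differentiable templates and symmetric noise. It assumes that the true shift is the unique global maximizer of the limiting criterion, which they conjecture but do not prove. They leave discontinuous templates open. Here we remove these restrictions and then determine the best accuracy that the ranks allow.

Adaptation to an unknown noise density is classical in regular models \cite{Stone,Bickel}, and efficient inference can be based on ranks of residuals \cite{HW}. For delay estimation in elliptically symmetric noise, Ortega and Fortunati \cite{OF} give an R-estimator attaining the Cram\'er--Rao bound. Residuals, however, are not functions of the ranks of the signal. Efficiency from ranks of the raw data is known in transformation models with a parametric latent law \cite{BR,HB} and in Gaussian copula models \cite{SAW}. The benchmark there is the semiparametric bound, with the transformation unknown. Our benchmark is the parametric model in which only the shift is unknown.

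For singular problems with known noise, the efficient procedures are Bayes estimators; see Ibragimov and Khasminskii \cite{IK}, and \cite{CDK} for signals with a cusp. Nonparametric change-point estimators are studied in \cite{Dumbgen}, and Ritov \cite{Ritov} obtains efficiency with unknown distributions when the size of the change tends to zero. We know of no earlier result showing that the ranks of the signal suffice for fully efficient template matching, even for a smooth template.

\subsection{Model and methods}\label{sec:model}

As in \cite{AZ}, the observations are
\[
Y_i=f(x_i-\theta^*)+Z_i,\qquad x_i=i/n,\qquad i=1,\dots,n,
\]
where $f$ is known and 1-periodic, and the $Z_i$ are iid copies of a variable $Z$ with density $\phi$ and distribution function $\Phi$. Shifts belong to the circle $\mathbb R/\mathbb Z$, and $|\theta-\theta'|$ is the distance on it. Put
\[
\Delta(h):=\int_0^1(f(x-h)-f(x))^2\d x .
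\]

\begin{asp}\label{asp:f}
The template has finite variation $V$ over a period, and $\Delta>0$ on $(0,1/2]$. For some $\alpha\in(0,1]$, the circle is a finite union of arcs $[a,b)$ on each of which $f$ is $\alpha$-H\"older. For some $\kappa,C>0$,
\begin{equation}\label{scaling}
\Delta(uh)\le Cu^\kappa\Delta(h),\qquad 0<u\le1,\quad 0<h\le1/2.
\end{equation}
\end{asp}

This assumption is in force unless stated otherwise. We write $f\in H^1$ if $f$ is absolutely continuous with $f'\in L^2[0,1]$. Condition \eqref{scaling} holds automatically when $f\in H^1$ or $f$ has a jump, and it holds for power cusps (Section~\ref{sec:examples}). The natural scale of the error is
\[
r_n:=\min\{h>0:n\Delta(h)=1\}.
\]
Here and below, $n$ is large enough for the definitions to make sense.

Let $R_i$ be the rank of $Y_i$. The \emph{R-estimator} $\hat\theta_n$ of \cite{AZ} maximizes $\sum_iR_if(x_i-\theta)$. Since the supremum may not be attained, we allow any function of the ranks that comes within 1 of it.

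Our second method groups the ranks into classes and learns how the class depends on the value of the template. Let $K:=\lceil\log n\rceil$ and $\eta:=K^{-3}$. The closure $S$ of the range of $f$ is a finite union of compact intervals, possibly degenerate. Cut each component into $K^{20}$ equal pieces and call their endpoints \emph{knots}. For each knot $\sigma$, fix an arc $U_\sigma$ of length $n^{-1/4}$ on which $f$ is continuous and such that $\sigma$ is in the closure of $f(U_\sigma)$.
\begin{enumerate}
\item Give observation $i$ the label $\hat k_i:=\lceil KR_i/n\rceil$.
\item Let $\hat p_k(\sigma)$ be the frequency of label $k$ among the $i$ with $x_i-\hat\theta_n\in U_\sigma$. Set $\hat\ell_k(\sigma):=\log(\hat p_k(\sigma)+\eta)$ and interpolate $\hat\ell_k$ linearly between knots.
\item Define the \emph{rank posterior}
\[
\hat\Pi_n(\d\theta)\propto\exp\Big\{\sum_{i=1}^n\hat\ell_{\hat k_i}(f(x_i-\theta))\Big\}\,\IND{|\theta-\hat\theta_n|\le Kr_n}\,\d\theta .
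\]
\end{enumerate}
This probability measure depends only on $f$ and the ranks. We compare it with the \emph{oracle posterior}
\[
\Pi_n(\d\theta)\propto\prod_{i=1}^n\phi(Y_i-f(x_i-\theta))\,\d\theta .
\]

\subsection{Content}

Section~\ref{sec:theory} treats the consistency, rate and limit distribution of the R-estimator, and then states the main result, Theorem~\ref{thm:oracle}. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses scope and limitations. All proofs are in Section~\ref{sec:proofs}.

\section{Theoretical properties}\label{sec:theory}

Let $\mu$ be the law of $f$ at a uniform random point. Let $\Phi_2$ and $\phi_2(t)=\int\phi(z+t)\phi(z)\d z$ be the distribution function and density of $Z_1-Z_2$. Define
\[
\Psi(y):=\int\Phi(y-s)\mu(\d s),\qquad g(s):=\E\Psi(s+Z),\qquad v(s):=\Var\Psi(s+Z).
\]
Note that $g(s)=\int\Phi_2(s-u)\mu(\d u)$, so that $g'=\phi_2*\mu$.

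\subsection{Consistency}

The limiting criterion found in \cite{AZ} is $M(\theta)=\int_0^1g(f(x))f(x+\theta^*-\theta)\d x$. The following proves the conjecture stated there as Assumption~3.

\begin{prp}\label{prp:global}
For every noise density and every bounded measurable periodic $f$ with $\Delta>0$ on $(0,1/2]$, the point $\theta^*$ is the unique maximizer of $M$.
\end{prp}

This is a strict form of the Hardy--Littlewood rearrangement inequality. Related monotonicity arguments are used for index models in \cite{CS} and for cross-correlation peaks in \cite{peak}. Consistency of $\hat\theta_n$ is contained in the next theorem, which rests on a quantitative version of the argument.

\subsection{Rate of convergence and minimaxity}

Let $I:=\int\phi'^2/\phi$ be the Fisher information of the noise, with $I=\infty$ unless $\phi$ is absolutely continuous.

\begin{theorem}\label{thm:rate}
For every noise density there are $C,c>0$ such that, for all large $n$, all $\theta^*$ and all $u>0$,
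\[
\P(|\hat\theta_n-\theta^*|>ur_n)\le C\exp(-cu^\kappa).
\]
If $I<\infty$, the rate is minimax: for large $n$, every estimator $\tilde\theta$ based on $Y_1,\dots,Y_n$ and $\phi$ has $\sup_\theta\P_\theta(|\tilde\theta-\theta|\ge cr_n)\ge1/4$.
\end{theorem}

\subsection{Limit distribution and asymptotic relative efficiency}

\begin{theorem}\label{thm:normal}
If $f\in H^1$ and $\int\phi^2<\infty$, then $\sqrt n(\hat\theta_n-\theta^*)$ converges to $\cN(0,\gamma^2/\beta^2)$ in distribution and with all moments, where
\[
\gamma^2:=\int_0^1f'(x)^2v(f(x))\d x,\qquad\beta:=\int_0^1f'(x)^2g'(f(x))\d x>0 .
\]
\end{theorem}

The efficiency relative to least squares is thus $\Var(Z)\beta^2/(\gamma^2\int f'^2)$. It is at least $0.94$ in the examples of \cite{AZ}. There is, however, no positive lower bound of Hodges--Lehmann type, even for Gaussian noise.

\begin{prp}\label{prp:zero}
For every square-integrable noise density with finite variance, the infimum of this relative efficiency over Lipschitz templates is zero.
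\end{prp}

\subsection{Full efficiency}

The loss is caused by the correlation criterion. Ranking itself costs nothing asymptotically.

\begin{theorem}\label{thm:oracle}
Suppose that $I<\infty$. If $f$ has a jump, suppose also that $\phi$ is positive everywhere. Then
\[
\sup_{\theta^*}\E_{\theta^*}\|\hat\Pi_n-\Pi_n\|_{\rm TV}\longrightarrow0 .
\]
\end{theorem}

\begin{cor}\label{cor:CR}
Suppose that $f\in H^1$ and $I<\infty$. Let $\check\theta_n$ be the median of $\hat\Pi_n$ on its supporting arc. Then
\[
\sqrt n(\check\theta_n-\theta^*)\Longrightarrow\cN(0,1/\cI),\qquad\cI:=I\int_0^1f'(x)^2\d x .
\]
Equal-tailed intervals of $\hat\Pi_n$ have asymptotically their nominal coverage.
\end{cor}

The variance $1/\cI$ is the Cram\'er--Rao bound for known $\phi$, so no regular estimator improves on it. The efficiency of $\check\theta_n$ relative to least squares is $I\Var(Z)\ge1$, whatever the template.

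To state optimality for other templates, fix a Lipschitz loss $\rho:[0,\infty)\to[0,1]$ and put ${\rm risk}(\tilde\theta,\theta):=\E_\theta\rho(|\tilde\theta-\theta|/r_n)$. Let $\theta_n^\rho$ minimize $a\mapsto\int\rho(|a-\theta|/r_n)\hat\Pi_n(\d\theta)$. Select $\hat\theta_n$ and $\theta^\rho_n$ equivariantly under cyclic shifts of the indices. This is possible because these shifts act freely on rank vectors.

\begin{cor}\label{cor:minimax}
Under the conditions of Theorem~\ref{thm:oracle},
\[
\int_0^1{\rm risk}(\theta^\rho_n,\theta)\d\theta=\inf_{\tilde\theta}\int_0^1{\rm risk}(\tilde\theta,\theta)\d\theta+o(1),
\]
where the infimum is over all estimators based on $Y_1,\dots,Y_n$ and $\phi$. If $f$ is continuous, then also
\[
\sup_\theta{\rm risk}(\theta^\rho_n,\theta)=\inf_{\tilde\theta}\sup_\theta{\rm risk}(\tilde\theta,\theta)+o(1).
\]
\end{cor}

\section{Examples}\label{sec:examples}

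In each example $f$ has minimal period 1, so $\Delta$ is continuous and positive on $(0,1/2]$.

\emph{Smooth templates.} Any $f\in H^1$ has bounded variation and is $1/2$-H\"older, and $\Delta(h)/h^2\to\int f'^2$ as $h\to0$. Thus $\kappa=2$ and $r_n\asymp n^{-1/2}$. This includes the triangular Templates $A$ and $B$ simulated in \cite{AZ}, which are not continuously differentiable.

\emph{Cusps.} For $f(x)=|\sin\pi x|^\nu$ with $0<\nu<1/2$, we have $\Delta(h)\asymp h^{1+2\nu}$ and $r_n\asymp n^{-1/(1+2\nu)}$. For $\nu=1/2$, we have $\Delta(h)\asymp h^2\log(1/h)$ and $r_n\asymp(n\log n)^{-1/2}$. Condition \eqref{scaling} holds in both cases.

\emph{Jumps.} Bounded variation gives $\Delta(h)\le V^2h$, and a jump gives $\Delta(h)\ge ch$. So every discontinuous, piecewise H\"older template of bounded variation is covered, with $\kappa=1$ and $r_n\asymp1/n$.

\section{Discussion}\label{sec:discussion}

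Both methods are unchanged if the $Y_i$ pass through an unknown strictly increasing function. An unknown positive amplitude or an unknown baseline of the template can be absorbed in that function and in $\phi$. None of these nuisance parameters has an asymptotic cost. The reason is that a shift only rearranges the values of a periodic template. First-order errors that depend on the design only through those values therefore cancel; see \eqref{shift}.

The tuning of the rank posterior was chosen to keep the proof short. We make no claim about its performance at moderate sample sizes. For cusps and jumps we obtain the rate of the original R-estimator but not its limit law. Templates of unbounded variation are not treated, except in Proposition~\ref{prp:global}.

\section{Proofs}\label{sec:proofs}

Constants $C,c>0$ depend only on $f$ and $\phi$ and may change from line to line. The shift $\theta^*$ may depend on $n$, which gives uniformity in $\theta^*$. We write ``whp'' for ``with probability tending to one'', and $\|\cdot\|$ for the Euclidean norm. Put
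\[
s_i:=f(x_i-\theta^*),\quad t_i(\theta):=f(x_i-\theta),\quad d_i(\theta):=t_i(\theta)-s_i,\quad D(\theta):=\|d(\theta)\|^2 .
\]
We partition the circle into the arcs $\Theta_j:=\theta^*+\big([jr_n,(j+1)r_n)\cap[-\frac12,\frac12)\big)$, $j\in\mathbb Z$, ignoring the empty ones.

\subsection{Preliminaries}

Comparing sum and integral cell by cell shows that a periodic $F$ with variation $V(F)$ satisfies
\begin{equation}\label{riemann}
\Big|\sum_iF(x_i-\theta)-n\int_0^1F\Big|\le V(F).
\end{equation}
Hence, for every Lipschitz function $A$ on $S$ and every $\theta$,
\begin{equation}\label{shift}
\Big|\sum_i[A(t_i(\theta))-A(s_i)]\Big|\le2V\Lip(A).
\end{equation}
By the H\"older condition, for $s\in S$ and $0<\eps\le1$,
\begin{equation}\label{support}
|f-s|\le\eps\ \text{ on some arc of length }c\eps^{1/\alpha}.
\end{equation}
In particular, $S$ is the support of $\mu$.

\begin{lem}\label{lem:geom}
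\begin{enumerate}
\item[(a)] $r_n\le Cn^{-1/2}$. If $f$ has a jump then $r_n\le C/n$, and otherwise $nr_n\to\infty$.
\item[(b)] If $|\theta-\theta^*|=ur_n$, then $cu^\kappa-C\le D(\theta)\le C(1+u)^2$.
\item[(c)] Along an arc of length $h$, the curve $\theta\mapsto t(\theta)$ has $\ell^1$-variation at most $(nh+1)V$.
\item[(d)] If $f$ is continuous and $|\theta-\theta'|\le ur_n$ with $u\le1$, then $\|t(\theta)-t(\theta')\|^2\le Cu^{\kappa\wedge\alpha}$.
\item[(e)] On an arc of length at most $r_n$, the curve has Euclidean diameter at most $C$. For $0<\eps\le1$, this arc splits into at most $C\eps^{-C}$ subarcs on which the diameter is at most $\eps$.
\item[(f)] For $1\le u\le2K$, let $\cX(u)$ be the set of $i$ such that $x_i-\theta^*$ is within $ur_n$ of a jump. Then $|\cX(u)|\le Cu$, and $|d_i(\theta)|\le n^{-c}$ whenever $i\notin\cX(u)$ and $|\theta-\theta^*|\le ur_n$.
\end{enumerate}
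\end{lem}

\begin{proof}
The triangle inequality gives $\Delta(mh)\le m^2\Delta(h)$ for integers $m$. Taking $mh\in[1/4,1/2]$ yields $\Delta(h)\ge ch^2$. With a jump $\Delta(h)\ge ch$, and without one $\Delta(h)\le Ch^\alpha\cdot Vh$. This proves (a). By \eqref{riemann}, with $h=|\theta-\theta'|$,
\[
\big|\,\|t(\theta)-t(\theta')\|^2-n\Delta(h)\big|\le4V\sup_x|f(x-h)-f(x)| .
\]
By \eqref{scaling} and the definition of $r_n$, we have $n\Delta(ur_n)\le Cu^\kappa$ for $u\le1$, and $cu^\kappa\le n\Delta(ur_n)\le\lceil u\rceil^2$ for $1\le u\le1/(2r_n)$. This gives (b), (d) and the diameter bound in (e). As $\theta$ crosses an arc of length $1/n$, the points $x_i-\theta$ together sweep the circle once, which gives (c). The partition in (e) comes from (d) if $f$ is continuous. Otherwise use (a) and (c), and cut where the cumulative variation passes a multiple of $\eps$. Finally, (f) follows from (a) and the H\"older condition.
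\end{proof}

For $w\in\mathbb R^n$, let $X(w):=\sum_iw_i(R_i-\E R_i)/n$.

\begin{lem}\label{lem:subg}
$\P(|X(w)|\ge x)\le2\exp(-x^2/(2\|w\|^2))$. If a set of vectors has diameter $\delta$ and covering numbers $N(\eps)$, then with probability at least $1-2e^{-x^2}$ the oscillation of $X$ on it is at most $C\int_0^\delta\sqrt{\log N(\eps)}\d\eps+Cx\delta$.
\end{lem}

\begin{proof}
Changing $Y_i$ changes $X(w)$ by at most $|w_i|+n^{-1}\sum_j|w_j|$. The squares of these bounds sum to at most $4\|w\|^2$, so the bounded differences inequality gives the first claim. Since $X$ is linear, the second is Dudley's inequality in tail form \cite[Th~8.1.6]{Ver}.
\end{proof}

\begin{lem}\label{lem:moment}
For $w\in\mathbb R^n$, an interval $N$ and an integer $m\ge1$, with $J$ ranging over intervals,
\[
\E\sup_{J\subset N}\Big|\sum_iw_i\big(\IND{Y_i\in J}-\P(Y_i\in J)\big)\Big|^{2m}\le C_m\Big(\sum_iw_i^2\P(Y_i\in N)+\max_iw_i^2\Big)^m .
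\]
\end{lem}

\begin{proof}
Symmetrize with random signs. Given the data, order the $Y_i$ that lie in $N$. Each signed sum is then a difference of two partial sums. The inequalities of Doob and Khintchine bound the left side by $C_m\E(\sum_iw_i^2\IND{Y_i\in N})^m$. Expand this power and sum over one index at a time. A new index contributes at most $\sum_iw_i^2\P(Y_i\in N)$, and the repeated ones at most $m\max_iw_i^2$.
\end{proof}

If $I<\infty$, then $(\sqrt\phi)'$ has squared $L^2$ norm $I/4$. It follows that $\phi$ is bounded and $1/2$-H\"older, that $\phi'\in L^1$, and that
\begin{equation}\label{hell}
\int\big(\sqrt{\phi(y-t)}-\sqrt{\phi(y-s)}\big)^2\d y\le I(t-s)^2/4 .
\end{equation}
By subadditivity of the squared Hellinger distance,
\begin{equation}\label{tv}
\|\P_\theta-\P_{\theta'}\|_{\rm TV}\le C\|t(\theta)-t(\theta')\| .
\end{equation}

\subsection{Proof of Proposition~\ref{prp:global}}

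For a differentiable $G$, write $B_G(t,s):=G(t)-G(s)-G'(s)(t-s)$. Take $G'=g$, so that $G$ is convex, and let $h=\theta-\theta^*$. Since $\int_0^1G(f(x-h))\d x$ does not depend on $h$,
\[
M(\theta^*)-M(\theta)=\int_0^1B_G(f(x-h),f(x))\d x .
\]
The density $\phi_2$ dominates the autocorrelation of $\min(\phi,1)$, which is continuous and positive at zero. So $\phi_2\ge c$ on some interval $[-2\eps_0,2\eps_0]$. Hence $G''=\phi_2*\mu$ is positive within $\eps_0$ of the support of $\mu$, and that support contains $f(x)$ for almost every $x$. The integrand is therefore nonnegative, and positive for almost every $x$ with $f(x-h)\ne f(x)$. For $h\ne0$ these $x$ have positive measure. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $W(\theta):=\sum_id_i(\theta)R_i/n$, so that $W(\hat\theta_n)\ge\sup W-1/n\ge-1/n$. We have $\E R_i/n=G_n'(s_i)$, where $G_n$ is a convex function with
\[
G_n'(s)=\frac1{2n}+\frac1n\sum_j\Phi_2(s-s_j).
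\]
Therefore
\begin{equation}\label{decomp}
W(\theta)=X(d(\theta))+\sum_i[G_n(t_i)-G_n(s_i)]-\sum_iB_{G_n}(t_i,s_i).
\end{equation}
The middle term is bounded, by \eqref{shift}. By \eqref{support}, at least $cn$ of the $s_j$ lie within $\eps_0$ of any given $s_i$. Thus $G_n''\ge c$ within $\eps_0$ of $s_i$, and $B_{G_n}(t_i,s_i)\ge c|d_i|\min(|d_i|,\eps_0)$. Since $|d_i|\le V$, we obtain
\[
W(\theta)\le X(d(\theta))+C-cD(\theta).
\]

Pick $\theta_j\in\Theta_j$ and put $D_j:=D(\theta_j)$. By Lemma~\ref{lem:geom}(e), $D\ge D_j/2-C$ on $\Theta_j$. So $\hat\theta_n\in\Theta_j$ forces either $X(d(\theta_j))\ge cD_j$, or an oscillation of $X(d(\cdot))$ on $\Theta_j$ of at least $cD_j-C$. By Lemmas~\ref{lem:subg} and~\ref{lem:geom}(e), both events have probability at most $Ce^{-cD_j}$. Since $D_j\ge c|j|^\kappa-C$, summing over $|j|\ge u-1$ gives the upper bound.

For the lower bound, apply Lemma~\ref{lem:geom}(e) to an arc of length $r_n$ with a small fixed $\eps$. One subarc has length at least $cr_n$. By \eqref{tv}, any two of its points index laws within total variation $1/2$. Le Cam's two-point bound concludes the proof. \qed

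\subsection{Proof of Theorem~\ref{thm:normal}}

Put $w_i:=\sqrt n(s_i-s_{i-1})$, with $s_0=s_n$, and $\theta_h:=\theta^*+h/\sqrt n$. For fixed $H$ and continuous $A$,
\begin{equation}\label{linear}
\max_i|w_i|\to0,\qquad\sup_{|h|\le H}\|d(\theta_h)+hw\|\to0,\qquad\sum_iw_i^2A(s_i)\to\int_0^1f'^2A(f).
\end{equation}
Indeed, by Cauchy--Schwarz, $w_i^2$ is at most the integral of $f'^2$ over one cell. This gives the first limit and $\|w\|^2\le\int f'^2$. Similarly, $\|d(\theta_h)\|^2\le(h^2+|h|/\sqrt n)\int f'^2$. Both vectors are linear in $f$. The other two limits therefore follow on approximating $f$ in $H^1$ by smooth periodic functions, keeping the weights $A(s_i)$ fixed.

We expand the three terms of \eqref{decomp} at $\theta_h$, uniformly in $|h|\le H$. Since $\phi\in L^2$, the function $\phi_2$ is bounded and uniformly continuous. So $G_n'\to g$ and $G_n''\to g'$ locally uniformly. Also $\max_i|d_i|\to0$, so the last sum is $\beta h^2/2+o(1)$ by \eqref{linear}.

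For the middle sum, note that $(G_n\circ f)'\to g(f)f'$ in $L^1$. Given $\eps>0$, there is thus a trigonometric polynomial $F$ with $V(G_n\circ f-F)\le\eps$ for all large $n$. The sum $\sum_iF(x_i-\theta)$ is constant in $\theta$ once $n$ exceeds the degree of $F$. By \eqref{riemann} the middle sum is at most $2\eps$ in absolute value, so it is $o(1)$.

Finally, the set $\{d(\theta_h)+hw:|h|\le H\}$ contains zero, has diameter $o(1)$, and has covering numbers at most $C_H\eps^{-C}$. Lemma~\ref{lem:subg} now gives
\[
\sup_{|h|\le H}\big|W(\theta_h)+hX(w)+\beta h^2/2\big|=o_P(1).
\]
Both $X(w)$ and $\sqrt n(\hat\theta_n-\theta^*)$ are tight, so $\sqrt n(\hat\theta_n-\theta^*)=-X(w)/\beta+o_P(1)$.

As in \cite{AZ}, we treat $X(w)$ by H\'ajek's projection \cite{Hajek}. Write $R_i=1+\sum_{j\ne i}\IND{Y_j<Y_i}$. Up to constants, the projections of this indicator on $Y_i$ and $Y_j$ are $\Phi(Y_i-s_j)$ and $-\Phi(Y_j-s_i)$. The remainders are bounded, and uncorrelated for distinct unordered pairs, so they contribute variance $O(\|w\|^2/n)$. The two projections cancel when $i=j$. Hence, up to $o_P(1)$, $X(w)$ is the centered version of
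\[
\sum_iw_i\Psi_n(Y_i)-\sum_jH_n(Y_j),
\]
where $\Psi_n(y):=n^{-1}\sum_j\Phi(y-s_j)$ and $H_n(y):=n^{-1/2}\sum_i(s_i-s_{i-1})\Phi(y-s_i)$.

Periodicity gives $\sum_i\int_{s_{i-1}}^{s_i}\Phi(y-u)\d u=0$. Moreover $\sum_i|s_i-s_{i-1}|\le V$, $\max_i|s_i-s_{i-1}|\to0$, and $\Phi$ is uniformly continuous. So $\sup|H_n|=o(n^{-1/2})$, and the second sum has variance $o(1)$. Since $\Psi_n\to\Psi$ uniformly, \eqref{linear} and Lindeberg's theorem give $X(w)\Rightarrow\cN(0,\gamma^2)$. Moments converge by Theorem~\ref{thm:rate}. \qed

\subsection{Proof of Proposition~\ref{prp:zero}}

Let $f$ be a symmetric triangular pulse of height $a$ and base $\eps$, and zero elsewhere in the period. Under the probability measure proportional to $f'(x)^2\d x$, the value $f(x)$ is uniform on $[0,a]$. The relative efficiency is thus
\[
\Var(Z)\frac{(g(a)-g(0))^2}{a\int_0^av}\le\frac{\Var(Z)}{a\int_0^av}.
\]
Since $\sup|\Psi-\Phi|\le\eps$, the function $v$ tends uniformly to $v_0(s):=\Var\Phi(s+Z)$ as $\eps\to0$. This limit is continuous and $v_0(0)=1/12$. Let $\eps\to0$ and then $a\to\infty$. \qed

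\subsection{Proof of Theorem~\ref{thm:oracle}}

We pass from the rank posterior to the oracle through a likelihood for data grouped in fixed bins. Choose $y_k$ with $\Psi(y_k)=k/K$ for $0<k<K$, and set $y_0=-\infty$, $y_K=\infty$. Let $J_k:=(y_{k-1},y_k]$, and let $k_i$ be the index of the bin containing $Y_i$. For an interval $J$ put $p_J(s):=\P(s+Z\in J)$, and set
\[
p_k:=p_{J_k},\qquad q_k:=p_k+\eta,\qquad\ell_k:=\log q_k .
\]
Grouping decreases the Hellinger distance, so \eqref{hell} gives
\begin{equation}\label{hellq}
\Lip(\sqrt{p_J})\le\sqrt I/2,\qquad\sum_k\big(\sqrt{q_k(t)}-\sqrt{q_k(s)}\big)^2\le I(t-s)^2/4,\qquad\Lip(\ell_k)\le\sqrt{I/\eta}.
\end{equation}
The three likelihood ratios to be compared are
\[
L(\theta):=\prod_i\frac{\phi(Y_i-t_i)}{\phi(Y_i-s_i)},\qquad\tilde L(\theta):=\prod_i\frac{q_{k_i}(t_i)}{q_{k_i}(s_i)},\qquad\hat L(\theta):=\prod_i\exp\{\hat\ell_{\hat k_i}(t_i)-\hat\ell_{\hat k_i}(s_i)\}.
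\]
Let $\Omega:=\{\theta:|\theta-\theta^*|\le2Kr_n\}$. On $\Omega$ we have $D\le CK^2$.

\begin{lem}\label{lem:plug}
$\sup_\Omega|\log\hat L-\log\tilde L|\to0$ in probability.
\end{lem}

\begin{proof}
For a Lipschitz function $A$ on $S$ and an interval $J$, define
\[
T(A,J,\theta):=\sum_i[A(t_i(\theta))-A(s_i)]\,\IND{Y_i\in J}.
\]
Let $\hat J_k$ be defined like $J_k$, with the order statistics $\hat y_k:=Y_{(\lfloor kn/K\rfloor)}$ in place of the finite $y_k$. Then $\log\hat L=\sum_kT(\hat\ell_k,\hat J_k,\cdot)$ and $\log\tilde L=\sum_kT(\ell_k,J_k,\cdot)$.

Let $e_\sigma$ be the piecewise linear function equal to 1 at the knot $\sigma$ and 0 at the other knots. There are at most $CK^{20}$ knots, and $\Lip(e_\sigma)\le CK^{20}$. With $\bar\ell_k:=\sum_\sigma\ell_k(\sigma)e_\sigma$, the difference to be bounded is
\begin{align}
&\sum_{k,\sigma}\hat\ell_k(\sigma)\big[T(e_\sigma,\hat J_k,\theta)-T(e_\sigma,J_k,\theta)\big]\label{term1}\\
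&\quad+\sum_{k,\sigma}\big[\hat\ell_k(\sigma)-\ell_k(\sigma)\big]T(e_\sigma,J_k,\theta)\label{term2}\\
&\quad+\sum_kT(\bar\ell_k-\ell_k,J_k,\theta).\label{term3}
\end{align}
Below, fixed powers of $K$ are absorbed into factors $n^{-c}$.

\emph{Two bounds on $T$.} Let $A$ and $J$ be nonrandom, and put $\bar p:=\sup_Sp_J$. Extend $A$ and $p_J|_S$ linearly across the gaps of $S$, and call the latter extension $p$. By \eqref{hellq}, $\Lip(p)\le\sqrt{I\bar p}$. If $F'=A'p$, then
\[
\big|[A(t)-A(s)]p(s)-[F(t)-F(s)]\big|\le\Lip(A)\Lip(p)(t-s)^2 .
\]
Applying \eqref{shift} to $F$ gives
\begin{equation}\label{meanT}
\sup_\Omega|\E T(A,J,\cdot)|\le CK^2\Lip(A)\sqrt{\bar p}.
\end{equation}
By Lemma~\ref{lem:geom}(c), $\Omega$ contains a net of at most $Cn^2$ points whose vectors $t$ approximate every $t(\theta)$, $\theta\in\Omega$, within $1/n$ in $\ell^1$. Passing to the net changes $T$ by at most $\Lip(A)/n$. At a net point, Hoeffding's inequality gives $\P(|T-\E T|>K^2\Lip(A))\le2e^{-cK^2}$. So, for any nonrandom family of at most $n$ pairs $(A,J)$, whp every pair satisfies
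\begin{equation}\label{supT}
\sup_\Omega|T(A,J,\cdot)|\le CK^2\Lip(A).
\end{equation}

\emph{The term \eqref{term3}.} The derivative $p_k'(s)=\phi(y_{k-1}-s)-\phi(y_k-s)$ is bounded and $1/2$-H\"older, uniformly in $k$ and $n$. Thus $\ell_k'=p_k'/q_k$ oscillates by at most $CK^{-10}\eta^{-2}=CK^{-4}$ on each piece of $S$. Since $\bar\ell_k-\ell_k$ vanishes at all knots, its Lipschitz constant on $S$ is at most $CK^{-4}$. By \eqref{supT}, the term is whp at most $C/K$ in absolute value.

\emph{The term \eqref{term2}.} Let $\hat\Psi_n$ be the empirical distribution function of the $Y_i$. Lemma~\ref{lem:moment} and \eqref{riemann} give $\sup|\hat\Psi_n-\Psi|=O_P(n^{-1/2})$. As $\hat\Psi_n(\hat y_k)=k/K+O(1/n)$, it follows that
\begin{equation}\label{quant}
\max_k|\Psi(\hat y_k)-k/K|=O_P(n^{-1/2}),\qquad\#\{i:\hat k_i\ne k_i\}=O_P(K\sqrt n).
\end{equation}
Each $\hat p_k(\sigma)$ averages $n^{3/4}+O(1)$ indicators. Replacing $\hat\theta_n$ by $\theta^*$ changes $O_P(\sqrt n)$ of the indices, by Theorem~\ref{thm:rate}. Together with the replacement of $\hat k_i$ by $k_i$, this changes all the averages by $O_P(Kn^{-1/4})$, uniformly. Each resulting average has independent terms with means $p_k(\sigma)+O(n^{-\alpha/4})$. Hoeffding's inequality and a union bound give $\max_{k,\sigma}|\hat p_k(\sigma)-p_k(\sigma)|\le n^{-c}$ whp. The logarithms then differ by at most $n^{-c}/\eta$, and \eqref{supT} shows that the term is uniformly $o_P(1)$.

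\emph{The term \eqref{term1}.} For $0<k<K$ let $N_k:=\{y:|\Psi(y)-k/K|\le n^{-1/3}\}$. This interval contains $y_k$, and whp $\hat y_k\in N_k$ for all $k$, by \eqref{quant}. The function $p_{N_k}$ is $C$-Lipschitz and $\int p_{N_k}\d\mu\le2n^{-1/3}$. By \eqref{support}, $(\sup_Sp_{N_k})^{1+1/\alpha}\le Cn^{-1/3}$, so $\sup_Sp_{N_k}\le n^{-c}$. In particular, whp no $Y_i$ with $i\in\cX:=\cX(2K)$ falls in any $N_k$. On that event, for $J\subset N_k$ and $w_i:=e_\sigma(t_i)-e_\sigma(s_i)$,
\[
T(e_\sigma,J,\theta)=\sum_{i\notin\cX}w_i\big(\IND{Y_i\in J}-p_J(s_i)\big)+\E T(e_\sigma,J,\theta)-\sum_{i\in\cX}w_ip_J(s_i).
\]
The last two terms are $O(n^{-c})$, by \eqref{meanT} and $|\cX|\le CK$. By Lemmas~\ref{lem:moment} and~\ref{lem:geom}(f), the supremum over $J$ of the first term has $2m$-th moment at most $C_mn^{-cm}$, with $c$ independent of $m$. Take $m$ large, and use Markov's inequality with a union bound over $k$, $\sigma$ and the net. We get, whp,
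\[
\max_{k,\sigma}\ \sup_{J\subset N_k}\ \sup_\Omega|T(e_\sigma,J,\cdot)|\le n^{-c}.
\]
The indicators of $\hat J_k$ and $J_k$ differ by a signed sum of at most two indicators of such intervals. Since $|\hat\ell_k(\sigma)|\le C\log K$, this term is also uniformly $o_P(1)$.
\end{proof}

Next we compare single factors of $L$ and $\tilde L$. For $s,t\in S$ and $d=t-s$, put
\[
a:=\sqrt{\phi(Z-d)/\phi(Z)},\qquad\tilde a:=\sqrt{q_k(t)/q_k(s)}\ \text{ on the event }s+Z\in J_k .
\]
Let $\chi:=-\phi'/\phi$.

\begin{lem}\label{lem:bin}
Let $s\ne t$ in $S$ depend arbitrarily on $n$. Then $\tilde a-a\to0$ in probability. If $d\to0$, then $(a-1)/d$ and $(\tilde a-1)/d$ both converge to $\chi(Z)/2$ in $L^2$. Moreover, for large $n$ and all $s,t\in S$, both $\E(a-1)^2$ and $\E(\tilde a-1)^2$ are at least $cd^2$.
\end{lem}

\begin{proof}
Fix a compact $Q\subset\{\phi>0\}$, noting that $\P(Z\in Q)$ can be made arbitrarily close to 1. The density $\Psi'=\phi*\mu$ is bounded and continuous. It is positive on the compact set $S+Q$, because $S$ is the support of $\mu$. Every bin has $\Psi$-mass $1/K$, so the bins meeting $S+Q$ have lengths between $c/K$ and $C_Q/K$.

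Let $P_n$ replace a function by its average on each bounded interval $J_k-s$, and by zero on the unbounded ones. This operator is a contraction of $L^1$, and $P_nu\to u$ uniformly on $Q$ if $u$ is uniformly continuous. Hence $P_nu\to u$ in $L^1(Q)$ for every $u\in L^1$. Uniformly over $k$ and $z\in Q\cap(J_k-s)$, since $K\eta\to0$,
\[
q_k(s)/|J_k|=\phi(z)+o(1),\qquad q_k(t)/|J_k|=\phi(z-d)+o(1).
\]
This proves the first claim.

If $d\to0$, then $u_d:=(\phi(\cdot-d)-\phi)/d\to-\phi'$ in $L^1$. Also $(q_k(t)-q_k(s))/(d|J_k|)=P_nu_d(z)$, and $P_nu_d\to-\phi'$ in $L^1(Q)$. So $(a^2-1)/d$ and $(\tilde a^2-1)/d$ tend to $\chi(Z)$ in probability. Consequently $(a-1)/d$ and $(\tilde a-1)/d$ tend to $\chi(Z)/2$ in probability. By \eqref{hell} and \eqref{hellq}, their second moments are at most $I/4$, which is the second moment of the limit. Convergence in $L^2$ follows.

If the last claim fails, there is a subsequence along which one of the two expectations is $o(d^2)$ and $d\to d_0$. The preceding paragraph excludes $d_0=0$. Otherwise, the first claim and Fatou's lemma give $\phi(\cdot-d_0)=\phi$ on $\{\phi>0\}$. Both are densities, so they agree everywhere. This is impossible, as a density cannot be periodic.
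\end{proof}

Write $\xi:=\sqrt L=\prod_ia_i$ and $\tilde\xi:=\sqrt{\tilde L}=\prod_i\tilde a_i$, where $a_i,\tilde a_i$ correspond to $(s_i,t_i(\theta),Z_i)$. Let $\|\cdot\|_2$ denote the norm of $L^2(\P)$.

\begin{lem}\label{lem:prod}
\begin{enumerate}
\item[(a)] For all $\theta$, both $\xi(\theta)$ and $\tilde\xi(\theta)$ have second moment at most $C$ and mean at most $Ce^{-cD(\theta)}$.
\item[(b)] For $0<\eps\le1$, each $\Theta_j$ splits into at most $C\eps^{-C}$ nonrandom Borel sets on which $\xi$ and $\tilde\xi$ have $L^2(\P)$-diameter at most $\eps$.
\item[(c)] If $|\theta_n-\theta^*|=O(r_n)$, then $\xi(\theta_n)-\tilde\xi(\theta_n)\to0$ in probability.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Lambda:=\eta\sum_k\ell_k$ and $\lambda_i:=\Lambda(t_i)-\Lambda(s_i)$. By \eqref{hellq}, $\Lip(\Lambda)\le\sqrt{I/K}$. So $\lambda_i=o(|d_i|)$ and, by \eqref{shift}, $\sum_i\lambda_i=o(1)$, uniformly in $\theta$. Put $b_{ik}:=q_k(t_i)/q_k(s_i)$. Using $p_k=q_k-\eta$ and $\sum_kq_k=1+K\eta$,
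\begin{equation}\label{mass}
\E\tilde a_i^2=1-\eta\sum_k(b_{ik}-1)=1-\lambda_i-\eta\sum_k(b_{ik}-1-\log b_{ik})\le1-\lambda_i .
\end{equation}
Also $\E a_i^2\le1$. We prove (a) and (b) for $\tilde\xi$. The proofs for $\xi$ are the same with $\lambda_i=0$, and the two partitions can then be intersected.

(a) By \eqref{mass}, the product of the $\E\tilde a_i^2$ is bounded, and remains so if one factor is omitted. By Lemma~\ref{lem:bin},
\[
\E\tilde a_i=\tfrac12\big(1+\E\tilde a_i^2-\E(\tilde a_i-1)^2\big)\le\exp(-\lambda_i/2-cd_i^2).
\]
Multiplying over $i$ gives the bound on the mean.

(b) For two shifts, put $m_i:=\|\tilde a_i(\theta)\|_2\|\tilde a_i(\theta')\|_2$ and $m_i':=\E[\tilde a_i(\theta)\tilde a_i(\theta')]\in[0,m_i]$. By \eqref{hellq},
\[
2(m_i-m_i')\le\|\tilde a_i(\theta)-\tilde a_i(\theta')\|_2^2\le I(t_i(\theta)-t_i(\theta'))^2/4 .
\]
Since $\prod m_i-\prod m_i'\le\sum_i(m_i-m_i')\prod_{l\ne i}m_l$, we get
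\[
\|\tilde\xi(\theta)-\tilde\xi(\theta')\|_2^2\le\big(\|\tilde\xi(\theta)\|_2-\|\tilde\xi(\theta')\|_2\big)^2+C\|t(\theta)-t(\theta')\|^2 .
\]
Take the partition of Lemma~\ref{lem:geom}(e) at scale $c\eps$. Refine it according to the value of $\|\tilde\xi(\theta)\|_2\in[0,C]$, in steps of $\eps/2$.

(c) Fix $u\ge1$ with $|\theta_n-\theta^*|\le ur_n$. The factors indexed by $\cX(u)$ are bounded in number and tight, and $a_i-\tilde a_i\to0$ in probability for them. So it suffices to treat the other indices. For these, $\max|d_i|\le n^{-c}$, $\sum d_i^2=O(1)$ and $\sum\lambda_i=o(1)$. Lemma~\ref{lem:bin} gives, uniformly in $i$,
\[
\|a_i-\tilde a_i\|_2^2=o(d_i^2),\qquad\|a_i-1\|_2^2=(I/4+o(1))d_i^2,\qquad\|\tilde a_i-1\|_2^2=(I/4+o(1))d_i^2 .
\]
The integral in \eqref{hell} equals $\|a_i-1\|_2^2+1-\E a_i^2$. Hence
\begin{equation}\label{massa}
\E a_i^2=1+o(d_i^2).
\end{equation}
The sum in \eqref{hellq} equals $\|\tilde a_i-1\|_2^2+\eta\sum_k(\sqrt{b_{ik}}-1)^2$, so this last term is $o(d_i^2)$. Further, $|\log b_{ik}|\le|d_i|\sqrt{I/\eta}\to0$, so $0\le b_{ik}-1-\log b_{ik}\le C(\sqrt{b_{ik}}-1)^2$. By \eqref{mass} and polarization,
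\[
\E\tilde a_i^2=1-\lambda_i+o(d_i^2),\qquad\E a_i\tilde a_i=1-\lambda_i/2+o(d_i^2).
\]
The products of $\E a_i^2$, of $\E\tilde a_i^2$ and of $\E a_i\tilde a_i$ over $i\notin\cX(u)$ therefore all tend to 1. Thus $\E(\prod a_i-\prod\tilde a_i)^2\to0$ over these indices.
\end{proof}

We finish by integrating these bounds, following the scheme of Ibragimov and Khasminskii \cite[Ch.~I]{IK}.

\emph{Tails.} For $j\ne0$, apply Lemma~\ref{lem:prod}(b) with $\eps=j^{-2}$. Let $\pi(\theta)$ be a fixed representative of the set containing $\theta$. Then
\[
\frac1{r_n}\int_{\Theta_j}L\le2\max_{\Theta_j}(\xi\circ\pi)^2+\frac2{r_n}\int_{\Theta_j}(\xi-\xi\circ\pi)^2 .
\]
By Lemmas~\ref{lem:prod}(a) and~\ref{lem:geom}(b), the maximum exceeds $j^{-2}$ with probability at most $C|j|^Ce^{-c|j|^\kappa}$. The last term has mean at most $2j^{-4}$. So the left side exceeds $4j^{-2}$ with probability at most $Cj^{-2}$. Summing over $j$ gives, for $u\ge2$,
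\begin{equation}\label{tail}
\P\Big(\frac1{r_n}\int_{|\theta-\theta^*|>ur_n}L>\frac Cu\Big)\le\frac Cu .
\end{equation}
The same holds for $\tilde L$. With Lemma~\ref{lem:prod}(a), this also shows that $r_n^{-1}\int(L+\tilde L)=O_P(1)$.

\emph{Center.} Fix $u$ and $\eps$, and partition $\{|\theta-\theta^*|\le ur_n\}$ as in Lemma~\ref{lem:prod}(b). The number of sets is bounded in $n$. Over this region, $r_n^{-1}\int(\xi-\tilde\xi)^2$ is at most $6u\max(\xi\circ\pi-\tilde\xi\circ\pi)^2$ plus a nonnegative term of mean at most $12u\eps^2$. The maximum is $o_P(1)$ by Lemma~\ref{lem:prod}(c). Let $n\to\infty$, then $\eps\to0$, then $u\to\infty$. By \eqref{tail}, $r_n^{-1}\int(\xi-\tilde\xi)^2=o_P(1)$ over the whole circle. By Cauchy--Schwarz, $r_n^{-1}\int|L-\tilde L|=o_P(1)$.

By Theorem~\ref{thm:rate}, whp the support $\hat\Omega$ of $\hat\Pi_n$ lies in $\Omega$ and contains $\{|\theta-\theta^*|\le Kr_n/2\}$. Lemma~\ref{lem:plug} and \eqref{tail} then give
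\begin{equation}\label{L1}
\frac1{r_n}\int\big|\hat L(\theta)\IND{\theta\in\hat\Omega}-L(\theta)\big|\d\theta=o_P(1).
\end{equation}

\emph{Normalization.} We claim that for each $\eps>0$ there are $u,\delta>0$ such that $\P(L(\theta)<\delta)\le\eps$ whenever $|\theta-\theta^*|\le ur_n$ and $n$ is large. By \eqref{hell}, $\E a_i\ge1-Id_i^2/8$, so $\E(\prod a_i-1)^2\le I\sum d_i^2/4$ over any set of indices. If $f$ is continuous, the claim follows from Lemma~\ref{lem:geom}(d) with $u$ small. If $f$ has a jump, take $u=1$. By Lemma~\ref{lem:geom}(a,c,f), $\sum_{i\notin\cX(1)}d_i^2\le Cn^{-c}$. The remaining factors of $L$ are bounded in number, and each is at least $\min_{|d|\le V}\phi(Z_i-d)/\phi(Z_i)>0$. This proves the claim.

By Markov's inequality, with probability at least $1-2\eps$ we have $L\ge\delta$ on at least half of that arc, and then $r_n^{-1}\int L\ge u\delta$. So $r_n/\int L=O_P(1)$. Together with \eqref{L1}, this gives $\|\hat\Pi_n-\Pi_n\|_{\rm TV}\to0$ in probability. The distance is bounded and the sequence of true shifts was arbitrary, so the theorem follows. \qed

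\subsection{Proof of Corollary~\ref{cor:CR}}

Let $h=h_n$ be bounded and $\theta_h=\theta^*+h/\sqrt n$. Lemma~\ref{lem:bin} and \eqref{massa} give $\E a_i=1-(I/8+o(1))d_i^2$. By the $L^2$ expansion in that lemma, $\max_i|a_i-1|=o_P(1)$ and
\[
\sum_i(a_i-1)=\tfrac12\sum_id_i\chi(Z_i)-ID/8+o_P(1),\qquad\sum_i(a_i-1)^2=ID/4+o_P(1).
\]
Expanding $\log L=2\sum_i\log a_i$ and using \eqref{linear}, with $w$ as defined there, we obtain Le Cam's expansion
\[
\log L(\theta_h)=h\zeta_n-h^2\cI/2+o_P(1),\qquad\zeta_n:=-\sum_iw_i\chi(Z_i)\Longrightarrow\cN(0,\cI).
\]
On bounded sets, $h\mapsto\exp(h\zeta_n/2-h^2\cI/4)$ has Lipschitz constant $O_P(1)$. Repeat the step \emph{Center} with this function in place of $\tilde\xi$, refining the partition into sets of diameter at most $\eps r_n$. With \eqref{tail}, this shows that the law of $h$ under $\Pi_n$ is within $o_P(1)$ of $\cN(\zeta_n/\cI,1/\cI)$ in total variation. By Theorem~\ref{thm:oracle}, the same is true under $\hat\Pi_n$. Each fixed quantile of $h$ under $\hat\Pi_n$ is therefore within $o_P(1)$ of the corresponding normal quantile, which gives both statements. \qed

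\subsection{Proof of Corollary~\ref{cor:minimax}}

The average risk of an estimator is its expected posterior loss under $\Pi_n$ when $\theta^*$ is uniform. Since $0\le\rho\le1$, the posterior loss of $\theta_n^\rho$ exceeds the minimum by at most $2\|\hat\Pi_n-\Pi_n\|_{\rm TV}$. This proves the first statement.

By equivariance, ${\rm risk}(\theta_n^\rho,\cdot)$ has period $1/n$. Suppose that $f$ is continuous and $|\theta-\theta'|\le1/n$. By Lemma~\ref{lem:geom}(a,d) and \eqref{tv}, $\|\P_\theta-\P_{\theta'}\|_{\rm TV}=o(1)$ uniformly, and the two losses differ by at most $\Lip(\rho)/(nr_n)=o(1)$. So the maximum and average risks of $\theta^\rho_n$ differ by $o(1)$. The least average risk is at most the minimax risk, which gives the second statement. \qed

\end{document}
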